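\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dcut}{d^{\mathrm{cut}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Localization of recursive inverse factors:\\ a sharp growth condition on the partition tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recursive and localized inverse factorization compute $S^{-1}=ZZ^*$ by merging inverse factors of principal submatrices along a binary partition tree. Rubensson, Artemov, Kruchinina, and Rudberg [arXiv:1812.04919] proved that a single merge preserves exponential decay, assuming that the two merged factors have it. We analyze the complete recursion in exact arithmetic, with every merge run to convergence. The matrix $S$ is Hermitian with spectrum in a fixed positive interval, and decays exponentially with respect to a distance function of polynomial growth.

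We associate with the tree a combinatorial quantity, the maximal length of a staircase with steps of size at most $\rho$. If this length is bounded by a function $h$ with $\liminf_{\rho\to\infty}\rho^{-1}\ln h(\rho)=0$, then all factors and iterates decay exponentially, and all corrections also decay away from the cut. The constants are independent of the matrix size, the depth of the tree, and the iteration number. For every nondecreasing $h$ that violates the condition there are counterexamples, so the condition on $h$ is sharp. Uniform decay can fail even for median bisection of points in the plane.

Bisection near the middle of the longest side of the bounding box always satisfies the condition. For such trees we obtain, for matrices of finite range, every decay rate below the optimal one. We also prove for such trees that a truncated version of the algorithm reaches any fixed accuracy in the spectral norm with $O(n)$ arithmetic operations.
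\end{abstract}

\section{Introduction}
Electronic structure calculations in a nonorthogonal basis lead to eigenvalue problems $Fc=\lambda Sc$ in which the $n\times n$ overlap matrix $S$ is Hermitian positive definite. Any matrix $Z$ with
\begin{equation}
 S^{-1}=ZZ^*
\end{equation}
reduces such a problem to an ordinary one for $Z^*FZ$. In a linear scaling calculation $Z$ must also be close to a sparse matrix. When the entries of $S$ decay exponentially with a distance $d(i,j)$ between indices, one therefore asks for a bound
\begin{equation}\label{eq:goal}
 |Z_{ij}|\le Ce^{-\theta d(i,j)}
\end{equation}
with $C$ and $\theta>0$ independent of $n$. Bounds of this kind are available for the inverse square root and the inverse Cholesky factor of well conditioned matrices~\cite{BBR}.

Recursive inverse factorization~\cite{RBHN} produces a different factor. The index set is cut in two, the two principal submatrices are factorized recursively, and the direct sum $Q$ of their inverse factors is corrected by Niklasson's iterative refinement~\cite{Nik}. The result depends on the tree of cuts. Rubensson, Artemov, Kruchinina, and Rudberg~\cite{RAKR} reformulated the method so that each correction involves only data close to the cut. Their localization theorem~\cite[Theorem~9]{RAKR} concerns one merge, stopped at a fixed tolerance. Suppose that the condition number of $S$ is bounded, that the number of indices in a ball grows polynomially with its radius, and that \emph{both $S$ and $Q$} decay exponentially. The theorem then gives exponential decay of the iterates, and decay of the corrections away from the cut.

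The hypothesis on $Q$ is itself a statement about the output of the recursion. It cannot be obtained by applying the theorem level by level, since the constants deteriorate at each level and the number of levels is unbounded. Localization of the complete recursion is left unproved in~\cite[Section~8]{RAKR}. It is supported by the experiments there and in~\cite{ARR}, but we are not aware of a subsequent proof.

In this article we remove the hypothesis on $Q$ and show what has to take its place. Call a sequence of indices $x_0,\dots,x_k$ a \emph{$\rho$-staircase} of length $k$ if consecutive terms are within distance $\rho$ and each term is separated from all its predecessors by a cut of the tree. Let $h(\rho)$ be a nondecreasing upper bound for the lengths of the $\rho$-staircases. We work in exact arithmetic and assume that $S$ decays exponentially, that its spectrum lies in a fixed positive interval, and that balls grow polynomially. With refinement run to convergence at every node, we prove that
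\begin{equation}\label{eq:subexp}
 \liminf_{\rho\to\infty}\frac{\ln h(\rho)}{\rho}=0
\end{equation}
implies \eqref{eq:goal} at every node, together with decay of all corrections away from the cut (Theorem~\ref{thm:main}). The bounds are uniform in the depth of the tree and in the iteration number. Conversely, if $h$ violates \eqref{eq:subexp}, there are problems satisfying all the other assumptions for which $Z$ has entries of fixed size at arbitrarily large distances (Theorem~\ref{thm:sharp}). Thus, although the method converges for every tree, it does not give a localized factor for every tree. Perfect balance of the tree is not enough either (Corollary~\ref{cor:median}).

For points in Euclidean space, \eqref{eq:subexp} is easy to enforce. If every bounding box is cut near the middle of its longest side, then $h(\rho)=O(\ln\rho)$. For these trees and for matrices of finite range, \eqref{eq:goal} holds for every $\theta$ below the rate that Demko, Moss, and Smith~\cite{DMS} obtained for $S^{-1}$, and in general no inverse factor exceeds that rate (Corollary~\ref{cor:rate}). For the same trees, and for any exponentially decaying $S$ as above, we also analyze the algorithm with finitely many iterations and truncation after every product. A truncation radius $O(\ln(1/\varepsilon))$, independent of $n$, gives spectral norm error $\varepsilon$ at a cost linear in $n$ (Theorem~\ref{thm:cost}).

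Section~\ref{sec:rec} recalls the method and expresses a merge as a linear map. Staircases are studied in Section~\ref{sec:trees}. Section~\ref{sec:loc} contains the localization theorem and Section~\ref{sec:loss} the counterexamples. The truncated algorithm is treated in Section~\ref{sec:trunc}, and Section~\ref{sec:concl} discusses related work and the limits of the analysis.

\section{Recursive and localized inverse factorization}\label{sec:rec}
We refer to the indices $1,\dots,n$ as vertices. A \emph{partition tree} $\T$ is a binary tree whose nodes are nonempty sets of vertices. Its root is $\{1,\dots,n\}$, its leaves are single vertices, and every other node $V$ is the disjoint union of its children $V^-$ and $V^+$. Let $S$ be Hermitian with
\begin{equation}\label{eq:spec}
 \lambda_-I\le S\le\lambda_+I,\qquad 0<\lambda_-<\lambda_+,\qquad \kappa=\lambda_+/\lambda_-.
\end{equation}
The principal submatrices $S_V$ satisfy \eqref{eq:spec} as well. At a leaf we put $Z_V=S_V^{-1/2}$. At any other node we put
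\begin{equation}
 D_V=S_{V^-}\oplus S_{V^+},\qquad E_V=S_V-D_V,\qquad Q_V=Z_{V^-}\oplus Z_{V^+},
\end{equation}
so that $Q_V^*D_VQ_V=I$. Fix an order $m\ge1$ and let $b_0=1$ and $b_l=\frac{2l-1}{2l}b_{l-1}$. The localized refinement of~\cite{RAKR} starts from $X_0=Q_V$ and $\delta_0=-Q_V^*E_VQ_V$ and reads
\begin{equation}\label{eq:iter}
 \left\{\begin{aligned}
 M_k&=X_k\textstyle\sum_{l=1}^m b_l\delta_k^l,\\
 X_{k+1}&=X_k+M_k,\\
 \delta_{k+1}&=\delta_k-X_{k+1}^*(S_VM_k)-(S_VM_k)^*X_k.
 \end{aligned}\right.
\end{equation}
By induction $\delta_k=I-X_k^*S_VX_k$, so the regular refinement of~\cite{Nik,RBHN} has the same iterates in exact arithmetic.

For completeness we recall why the iteration converges; see~\cite[Sections~3 and~4]{RAKR}. With $p(x)=\sum_{l=0}^mb_lx^l$ we have $X_{k+1}=X_kp(\delta_k)$ and $\delta_{k+1}=\psi(\delta_k)$, where $\psi(x)=1-(1-x)p(x)^2$. Since $\psi(0)=0$, $\psi(1)=1$, and $\psi'(x)=(2m+1)b_mx^mp(x)$,
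\begin{equation}\label{eq:residual}
 \delta_{k+1}=\sum_{l=m+1}^{2m+1}a_l\delta_k^l,\qquad a_l\ge0,\qquad \sum_l a_l=1.
\end{equation}
The matrices $D_V\pm E_V$ are unitarily similar, so $I\mp\delta_0=Q_V^*(D_V\pm E_V)Q_V\ge\lambda_-Q_V^*Q_V\ge\kappa^{-1}I$. Hence
\begin{equation}\label{eq:delta0}
 \|\delta_0\|_2\le1-\kappa^{-1}
\end{equation}
and $\delta_k\to0$. As $p$ is positive on $(-1,1)$, the matrix $Q_V^{-1}X_k$ is a positive definite function of $\delta_0$, and $X_k$ converges to
\begin{equation}\label{eq:ZV}
 Z_V=Q_V(Q_V^*S_VQ_V)^{-1/2}.
\end{equation}
This defines $Z_V$ recursively. We call the matrix $Z$ obtained at the root the \emph{recursive inverse factor} of $S$.

The right-hand side of \eqref{eq:ZV} looks nonlinear in $Q_V$. Our analysis starts from the observation that it is $Q_V$ multiplied by a matrix that depends only on $S_V$ and the cut.

\begin{lemma}\label{lem:transfer}
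We have $Z_V=T_VQ_V$, where
\begin{equation}\label{eq:G}
 T_V=I-G_VE_V,\qquad G_V=\frac1\pi\int_0^1(D_V+tE_V)^{-1}\sqrt{\frac{t}{1-t}}\,dt.
\end{equation}
Moreover, $\|G_V\|_2\le1/(2\lambda_-)$ and $T_V^*S_VT_V=D_V$.
\end{lemma}
\begin{proof}
We omit the subscript $V$. Comparison of power series gives the classical formula
\[
 (1+x)^{-1/2}=1-\frac1\pi\int_0^1\frac{x}{1+tx}\sqrt{\frac t{1-t}}\,dt,\qquad |x|<1.
\]
Apply it to $Q^*EQ$ and multiply by $Q$ from the left. Since $I+tQ^*EQ=Q^*(D+tE)Q$, we have $Q(I+tQ^*EQ)^{-1}Q^*=(D+tE)^{-1}$, which gives $Z=TQ$. The matrix $D+tE=(1-t)D+tS$ satisfies \eqref{eq:spec} and the weight in \eqref{eq:G} has total mass $1/2$. This bounds $G$. Finally, $T^*ST=Q^{-*}Z^*SZQ^{-1}=(QQ^*)^{-1}=D$.
\end{proof}

\section{Staircases in partition trees}\label{sec:trees}
Let $d$ be a pseudometric on the vertices. We assume that
\begin{equation}\label{eq:growth}
 |\{j:d(i,j)\le R\}|\le\gamma(1+R)^\beta\qquad\text{for all $i$ and all $R\ge0$.}
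\end{equation}
For every $\omega>0$ it follows that
\begin{equation}\label{eq:sum}
 \sum_je^{-\omega d(i,j)}\le\sum_{k\ge0}\gamma(2+k)^\beta e^{-\omega k}<\infty .
\end{equation}
As in~\cite{RAKR}, the \emph{distance to the cut} $\dcut_V(i)$ of a vertex $i\in V$ is its distance to the child of $V$ that does not contain it. Equivalently, $\dcut_V(i)=\max(d(i,V^-),d(i,V^+))$, which shows that $\dcut_V$ is $1$-Lipschitz.

A sequence $x_0,\dots,x_k$ of vertices is a \emph{$\rho$-staircase of length $k$} if, for $s=1,\dots,k$,
\begin{equation}
 d(x_{s-1},x_s)\le\rho\quad\text{and some node contains $x_0,\dots,x_{s-1}$ but not $x_s$.}
\end{equation}
Its vertices are necessarily distinct. We write $h_\T(\rho)$ for the largest length of a $\rho$-staircase. It never exceeds the depth of $\T$. An extreme case is the \emph{comb}, whose nodes are the single vertices and the sets $\{1,\dots,l\}$. With $d(i,j)=|i-j|$ the comb has $h_\T(1)=n-1$. For geometric bisection, on the other hand, $h_\T$ can be bounded independently of the depth.

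Let the vertices be points in $\mathbb R^p$, not necessarily distinct, with the Euclidean distance. Let $\ell(V)$ be the longest side of the smallest axis-parallel box containing $V$. Given $0<\mu\le1/2$ and $\ell_0>0$, we call $\T$ a \emph{central bisection} if every node with $\ell(V)>\ell_0$ is split by a hyperplane that is perpendicular to a longest side and divides that side into two parts of length at least $\mu\ell(V)$. Points on the hyperplane may go to either child, and nodes with $\ell(V)\le\ell_0$ may be split arbitrarily. Every point set has such a tree. Repeated halving along a longest side of a lattice with a power of two points per side, as for the lattice benchmarks of~\cite{RAKR}, is an example with $\mu=1/2$.

\begin{theorem}\label{thm:bisection}
If \eqref{eq:growth} holds and $\T$ is a central bisection, then $h_\T(\rho)\le C\ln(2+\rho)$, where $C$ depends only on $p,\mu,\ell_0,\gamma$, and $\beta$.
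\end{theorem}
\begin{proof}
Let $x_0,\dots,x_k$ be a $\rho$-staircase and put $L=k\rho$. For $s\ge1$ let $U_s$ be the smallest node containing $x_0,\dots,x_s$. Its cut separates $x_s$ from $x_0,\dots,x_{s-1}$. Thus $U_1\subsetneq\dots\subsetneq U_k$, and if $\ell(U_s)>\ell_0$, the hyperplane of $U_s$ passes within distance $L$ of $x_0$. We count these nodes in three groups.

By \eqref{eq:growth}, at most $\gamma(1+\sqrt p\,\ell_0)^\beta$ of them have $\ell(U_s)\le\ell_0$.

At most $2p$ of them have $\ell(U_s)>\max(\ell_0,L/\mu)$. Otherwise two such nodes $U\subsetneq U'$ are cut along the same axis with $x_0$ in the child on the same side, say the lower one. Take $x_0$ as the origin. The cut of $U$ then has coordinate at least $0$. The upper face of the box of $U$ lies no higher than the cut of $U'$, whose coordinate is at most $L$. Hence $\mu\ell(U)\le L$, a contradiction.

Finally, for any $\ell_*$, at most $p$ of the nodes satisfy $\max(\ell_0,(1-\mu)\ell_*)<\ell(U_s)\le\ell_*$. Indeed, once such a node has been cut along an axis, all its descendants have extent at most $(1-\mu)\ell_*$ along that axis. The range $\ell_0<\ell\le L/\mu$ is covered by $O(1+\ln(1+L))$ intervals of this form.

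Altogether $k\le C'(1+\ln(1+k)+\ln(1+\rho))$, which implies the claim.
\end{proof}

\section{Localization}\label{sec:loc}
We call a problem $(S,d,\T)$ \emph{admissible} if it satisfies \eqref{eq:spec}, \eqref{eq:growth}, and
\begin{equation}\label{eq:decay}
 |S_{ij}|\le ce^{-\alpha d(i,j)}\qquad\text{for all }i,j.
\end{equation}
The positive numbers $\lambda_-,\lambda_+,c,\alpha,\gamma,\beta$ are its \emph{parameters}. Throughout, $h:[0,\infty)\to[1,\infty)$ is a nondecreasing function.

\begin{theorem}\label{thm:main}
Let $h$ satisfy \eqref{eq:subexp} and put $\Delta=1-1/(2\kappa)$. There are constants $C,\theta>0$, depending only on the parameters, $h$, and $m$, such that the following holds for every admissible problem with $h_\T\le h$.
\begin{enumerate}
\item[(i)] At every node $V$,
\begin{equation}\label{eq:mainZ}
 |[Z_V]_{ij}|\le Ce^{-\theta d(i,j)}.
\end{equation}
\item[(ii)] At every node $V$ that is not a leaf, and for every $k\ge0$, the iterate $X_k$ satisfies the bound in \eqref{eq:mainZ}. Furthermore,
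\begin{equation}\label{eq:maincut}
 |Y_{ij}|\le C\Delta^{(m+1)^k}e^{-\theta\max(d(i,j),\,\dcut_V(i),\,\dcut_V(j))}
\end{equation}
whenever $Y$ is one of the matrices
\begin{equation}\label{eq:list}
 \delta_k^l\ \ (1\le l\le m),\quad M_k,\quad S_VM_k,\quad X_{k+1}^*(S_VM_k),\quad (S_VM_k)^*X_k,\quad Z_V-X_k.
\end{equation}
The matrix $E_VQ_V$ satisfies \eqref{eq:maincut} with $k=0$.
\item[(iii)] Suppose in addition that $\liminf_{\rho\to\infty}h(\rho)/\rho=0$, and let $c_0>0$ and $0<\alpha_0\le\alpha$ be such that
\begin{equation}\label{eq:inv}
 |[(D_V+tE_V)^{-1}]_{ij}|\le c_0e^{-\alpha_0d(i,j)}\qquad\text{for all nonleaf $V$ and all $0\le t\le1$.}
\end{equation}
Then \eqref{eq:mainZ} holds for every $0<\theta<\alpha_0$, with $C$ depending also on $\theta$, $c_0$, and $\alpha_0$.
\end{enumerate}
\end{theorem}

We use two families of norms. For $\theta\ge0$ let
\begin{equation}
 \|X\|_{(\theta)}=\max\Big(\max_i\sum_j|X_{ij}|e^{\theta d(i,j)},\ \max_j\sum_i|X_{ij}|e^{\theta d(i,j)}\Big),
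 \qquad
 \nu_\theta(X)=\sup_\phi\|e^{\theta\phi}Xe^{-\theta\phi}\|_2,
\end{equation}
where $\phi$ runs over the real $1$-Lipschitz functions, regarded as diagonal matrices. Both norms are submultiplicative and invariant under taking adjoints. The choice $\phi=d(\cdot,j)$ and the Schur test give
\begin{equation}
 |X_{ij}|e^{\theta d(i,j)}\le\nu_\theta(X)\le\|X\|_{(\theta)}.
\end{equation}
Conversely, by \eqref{eq:sum}, entrywise decay at a rate larger than $\theta$ bounds $\|X\|_{(\theta)}$. For $0<\eta\le\theta$, convexity gives $|e^{\eta(\phi_i-\phi_j)}-1|\le(\eta/\theta)e^{\theta d(i,j)}$, and so
\begin{equation}\label{eq:CT}
 \|e^{\eta\phi}Xe^{-\eta\phi}-X\|_2\le\frac\eta\theta\|X\|_{(\theta)}.
\end{equation}
The next lemma is the standard conjugation argument of Combes and Thomas~\cite{CT}; see also~\cite{Jaf}.

\begin{lemma}\label{lem:inv}
Every admissible problem satisfies \eqref{eq:inv} with some $c_0$ and $0<\alpha_0\le\alpha$ that depend only on the parameters.
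\end{lemma}
\begin{proof}
The matrix $A=D_V+tE_V$ satisfies \eqref{eq:spec} and \eqref{eq:decay}, so $\|A\|_{(\alpha/2)}$ is bounded in terms of the parameters. By \eqref{eq:CT} we can choose $\alpha_0$ so that $\|e^{\alpha_0\phi}Ae^{-\alpha_0\phi}-A\|_2\le\lambda_-/2$ for all $\phi$. Then $\nu_{\alpha_0}(A^{-1})\le2/\lambda_-$.
\end{proof}

\subsection{Exponential decay of the inverse factor}
By Lemma~\ref{lem:transfer}, a column of $Z$ is obtained by applying one matrix $T_V$ for each level of the tree. Estimating these matrices one at a time would cost a factor per level. We instead collect all levels in a single triangular system.

Fix a vertex $j$ and let $\{j\}=V_0\subset V_1\subset\dots\subset V_r$ be the nodes containing it. The \emph{shells} $W_0=V_0$ and $W_l=V_l\setminus V_{l-1}$ partition the vertices. Let $P_l$ be the coordinate projection onto $W_l$. Extending matrices and vectors by zero, define
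\begin{equation}\label{eq:HK}
 H=S_{jj}^{-1/2}P_0-\sum_{l=1}^rG_{V_l}P_l,\qquad
 K=\sum_{0\le k<l\le r}P_lSHP_k,\qquad
 \Gamma=(I-K)^{-1}.
\end{equation}
The inverse exists since $K$ is strictly block lower triangular.

\begin{lemma}\label{lem:column}
Column $j$ of $Z$ equals $H\Gamma e_j$. For every partition tree, all entries of $\Gamma$ have magnitude at most
\[
 g=\max\big(1,\ \lambda_+/(2\lambda_-),\ \lambda_+/\sqrt{\lambda_-}\,\big).
\]
\end{lemma}
\begin{proof}
Let $x\in W_k$, $y=\Gamma e_x$, and $w_l=\sum_{s\le l}HP_sy$. The vector $w_l$ is supported in $V_l$. From $y=e_x+Ky$ we get $P_ly=0$ for $l<k$, $P_ky=e_x$, and
\[
 P_ly=P_lSw_{l-1}=E_{V_l}w_{l-1}\qquad\text{for }l>k.
\]
Consequently
\begin{equation}\label{eq:w}
 w_k=He_x,\qquad w_l=w_{l-1}-G_{V_l}E_{V_l}w_{l-1}=T_{V_l}w_{l-1}\quad\text{for }l>k.
\end{equation}
For $x=j$, Lemma~\ref{lem:transfer} identifies $w_l$ as column $j$ of $Z_{V_l}$. Since $w_r=Hy$, this proves the first claim.

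For any $x$ and $l>k$, \eqref{eq:w} and Lemma~\ref{lem:transfer} give $w_l^*Sw_l=w_{l-1}^*D_{V_l}w_{l-1}=w_{l-1}^*Sw_{l-1}$. Hence
\[
 \|P_ly\|_2^2\le\|Sw_{l-1}\|_2^2\le\lambda_+w_{l-1}^*Sw_{l-1}=\lambda_+w_k^*Sw_k\le\lambda_+^2\|He_x\|_2^2 .
\]
Finally, $\|He_x\|_2\le\max(1/(2\lambda_-),1/\sqrt{\lambda_-})$.
\end{proof}

The bound on $\Gamma$ contains no decay. We turn it into exponential decay by using a resolvent identity at one suitable length scale. This strategy is borrowed from the finite-volume criteria for Anderson localization; see~\cite{ASFH}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (i) and (iii)]
The subproblem at a node is admissible with the same parameters, and its staircases are staircases of $\T$. It therefore suffices to consider the root. Let $c_0,\alpha_0$ be given by Lemma~\ref{lem:inv} for part (i), and by the hypothesis for part (iii). Fix $j$ and $0<\omega<\alpha_0$.

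Each column of $H$ other than column $j$ is the corresponding column of one matrix $-G_{V_l}$. By \eqref{eq:G} and \eqref{eq:inv}, $|H_{ix}|\le\max(c_0,\lambda_-^{-1/2})e^{-\alpha_0d(i,x)}$. The matrix $K$ is obtained from $SH$ by setting some entries to zero. Hence
\begin{equation}\label{eq:A}
 \|H\|_{(\omega)}\le A,\qquad\|K\|_{(\omega)}\le A,
\end{equation}
where $A$ depends only on the parameters, $c_0$, $\alpha_0$, and $\omega$. By Lemma~\ref{lem:column},
\begin{equation}\label{eq:ZGamma}
 |Z_{ij}|\le A\|\Gamma\|_{(\theta)}e^{-\theta d(i,j)}\qquad\text{for }0<\theta\le\omega.
\end{equation}

Given $\rho$, write $K=K_1+K_2$, where $K_1$ contains the entries at distance at most $\rho$. Then
\begin{equation}\label{eq:far}
 \|K_2\|_{(\theta)}\le Ae^{-(\omega-\theta)\rho}\qquad\text{for }0\le\theta\le\omega.
\end{equation}
Suppose that $[K_1]_{x_sx_{s-1}}\cdots[K_1]_{x_1x_0}\ne0$. Then $x_0,\dots,x_s$ lie in strictly increasing shells. If $x_{t-1}\in W_l$, the node $V_l$ contains $x_0,\dots,x_{t-1}$ but not $x_t$. The sequence is thus a $\rho$-staircase, and $s\le h(\rho)$. It follows that
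\begin{equation}\label{eq:resolvent}
 \Gamma_1:=(I-K_1)^{-1}=\sum_{0\le s\le h(\rho)}K_1^s,\qquad\Gamma=\Gamma_1+\Gamma_1K_2\Gamma .
\end{equation}
In particular,
\begin{equation}\label{eq:criterion}
 \|\Gamma_1\|_{(\theta)}\|K_2\|_{(\theta)}\le\tfrac12\quad\text{implies}\quad\|\Gamma\|_{(\theta)}\le2\|\Gamma_1\|_{(\theta)}.
\end{equation}

For part (i) take $\omega=\alpha_0/2$, and put $L=\rho h(\rho)$ and $N=\gamma(1+L)^\beta$. By \eqref{eq:subexp} we can fix $\rho\ge2/\omega$, depending only on the parameters and $h$, such that
\begin{equation}\label{eq:scale}
 gNAe^{-\omega\rho/2}\le\tfrac1{12}.
\end{equation}
The entries of $\Gamma_1$ vanish at distances greater than $L$, so each of its rows and columns has at most $N$ nonzero entries. Let $g_1$ be the largest magnitude of an entry of $\Gamma_1$. From $\Gamma_1=\Gamma-\Gamma_1K_2\Gamma$, Lemma~\ref{lem:column}, \eqref{eq:far}, and \eqref{eq:scale},
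\[
 g_1\le g+Ng_1\|K_2\|_{(0)}\,g\le g+g_1/12,
\]
so $g_1\le2g$. With $\theta=1/L\le\omega/2$ we obtain $\|\Gamma_1\|_{(\theta)}\le2egN\le6gN$ and $\|K_2\|_{(\theta)}\le Ae^{-\omega\rho/2}$. Now \eqref{eq:scale} and \eqref{eq:criterion} give $\|\Gamma\|_{(\theta)}\le12gN$. None of these constants depends on $j$, so \eqref{eq:ZGamma} proves (i).

For part (iii), given $\theta<\alpha_0$, take $\theta<\omega<\alpha_0$. By \eqref{eq:A} and \eqref{eq:resolvent}, $\|\Gamma_1\|_{(\theta)}\le(1+A)^{h(\rho)}$. Since $\liminf h(\rho)/\rho=0$, we can fix $\rho$ with $(1+A)^{h(\rho)}Ae^{-(\omega-\theta)\rho}\le1/2$. Then \eqref{eq:far}, \eqref{eq:criterion}, and \eqref{eq:ZGamma} give the claim.
\end{proof}

For an arbitrary tree of depth $r$ we have $K^{r+1}=0$, and \eqref{eq:A} and \eqref{eq:ZGamma} yield the weaker bound
\begin{equation}\label{eq:depth}
 |Z_{ij}|\le A(1+A)^re^{-\omega d(i,j)}.
\end{equation}
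Entries of a fixed size are therefore always confined to distance $O(r)$.

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:spec} and \eqref{eq:growth}, let $\T$ be a central bisection, and suppose that $S_{ij}=0$ for $d(i,j)>w$, where $w>0$. Then \eqref{eq:mainZ} holds, with $C$ independent of $n$, for every
\[
 0<\theta<\alpha_*:=\frac1w\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
No choice of inverse factors satisfies such a bound with $\theta>\alpha_*$ for all tridiagonal matrices obeying \eqref{eq:spec}, with $d(i,j)=w|i-j|$.
\end{corollary}
\begin{proof}
We argue as in~\cite{DMS}. A polynomial of degree $k$ in $D_V+tE_V$ has no nonzero entries beyond distance $kw$. By Chebyshev's theorem, the best approximation of $1/x$ on $[\lambda_-,\lambda_+]$ by polynomials of degree $k$ has error $O(e^{-\alpha_*wk})$. Thus \eqref{eq:inv} holds with $\alpha_0=\alpha_*$. Also \eqref{eq:decay} holds with $\alpha=\alpha_*$ and $c=\lambda_+e^{\alpha_*w}$. Now apply Theorem~\ref{thm:bisection} and Theorem~\ref{thm:main}(iii).

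For the last claim take the tridiagonal Toeplitz matrix with diagonal $(\lambda_++\lambda_-)/2$ and off-diagonal $-(\lambda_+-\lambda_-)/4$. As $n\to\infty$, the central entries of its inverse tend to $(\lambda_+\lambda_-)^{-1/2}e^{-\alpha_*d(i,j)}$. Uniform decay of $Z$ at a rate above $\alpha_*$ would bound $\|ZZ^*\|_{(\theta')}$ for some $\theta'>\alpha_*$, which is impossible.
\end{proof}

\subsection{Exponential decay of the corrections}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part (ii)]
By part (i) there is a $\theta'>0$ such that $\|Q_V\|_{(\theta')}$ and $\|S_V\|_{(\theta')}$, and hence $\|\delta_0\|_{(\theta')}$, are bounded uniformly in $V$. By \eqref{eq:delta0} and \eqref{eq:CT} we can fix $0<\eta\le\theta'$ with $\nu_\eta(\delta_0)\le\Delta$ at every node. Regard $\chi=\dcut_V$ as a diagonal matrix and define the norm
\[
 \nu^{\mathrm{cut}}(Y)=\max\big(\nu_\eta(Y),\ \|e^{\eta\chi}Y\|_2,\ \|Ye^{\eta\chi}\|_2\big).
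\]
It is invariant under taking adjoints, and
\[
 |Y_{ij}|\le\nu^{\mathrm{cut}}(Y)e^{-\eta\max(d(i,j),\chi(i),\chi(j))}.
\]
Since $\chi$ is $1$-Lipschitz,
\begin{equation}\label{eq:ideal}
 \max\big(\nu^{\mathrm{cut}}(XY),\ \nu^{\mathrm{cut}}(YX)\big)\le\nu_\eta(X)\,\nu^{\mathrm{cut}}(Y).
\end{equation}
If $[E_V]_{ij}\ne0$, then $\chi(i),\chi(j)\le d(i,j)$. The Schur test therefore gives $\nu^{\mathrm{cut}}(E_V)\le\|S_V\|_{(\eta)}$, and \eqref{eq:ideal} bounds $\nu^{\mathrm{cut}}(E_VQ_V)$ and $\nu^{\mathrm{cut}}(\delta_0)$. By \eqref{eq:residual}, $\delta_k$ is a convex combination of powers $\delta_0^l$ with $l\ge(m+1)^k$. Thus
\[
 \nu_\eta(\delta_k)\le\Delta^{(m+1)^k},\qquad
 \nu^{\mathrm{cut}}(\delta_k)\le\Delta^{(m+1)^k-1}\nu^{\mathrm{cut}}(\delta_0).
\]
It follows that $\nu_\eta(X_k)\le\nu_\eta(Q_V)\prod_{s\ge0}(1+m\Delta^{(m+1)^s})$, which is finite and independent of $k$. By \eqref{eq:ideal}, all matrices in \eqref{eq:list} but the last satisfy $\nu^{\mathrm{cut}}(Y)\le C\Delta^{(m+1)^k}$. Summing $Z_V-X_k=\sum_{s\ge k}M_s$ gives such a bound for the last one too. Parts (i) and (ii) now both hold with $\theta=\eta$.
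\end{proof}

\section{Loss of localization}\label{sec:loss}
We next show that \eqref{eq:subexp} cannot be weakened. Along a long staircase, successive merges can move an entire column of $Z$ away from the diagonal.

\begin{theorem}\label{thm:sharp}
There are an integer $q$ and an interval $[\lambda_-^*,\lambda_+^*]\subset(0,\infty)$, both absolute, with the following properties.
\begin{enumerate}
\item[(i)] Let $d$ and $\T$ be arbitrary, and let $x_0,\dots,x_{qN-1}$ be a $\rho$-staircase. There is a real symmetric $S$ with unit diagonal, spectrum in $[\lambda_-^*,\lambda_+^*]$, and $S_{ij}=0$ for $d(i,j)>2q\rho$, such that column $x_0$ of $Z$ is supported on the last $q$ vertices of the staircase and has an entry of magnitude at least $1/q$.
\item[(ii)] Suppose that $h$ does not satisfy \eqref{eq:subexp}. There is a sequence of admissible problems with common parameters, with vertices in the Euclidean plane and $h_\T\le h$, whose recursive inverse factors have entries $|Z_{ij}|\ge1/q$ with $d(i,j)\to\infty$.
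\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, part (ii) shows that the bound $h_\T\le h$ guarantees \eqref{eq:goal} for every choice of parameters if and only if $h$ satisfies \eqref{eq:subexp}.

\subsection{Transport of a column}
In this subsection $\T$ is the comb and $S=F^*F$, where the columns $f_1,f_2,\dots$ of $F$ are linearly independent real unit vectors. The columns of $[f_1,\dots,f_l]Z_{\{1,\dots,l\}}$ form an orthonormal basis of $\spn(f_1,\dots,f_l)$. By \eqref{eq:ZV}, appending a vector amounts to a L\"owdin orthogonalization~\cite{Low} of the old basis together with the new vector.

\begin{lemma}\label{lem:step}
Let $f_l=\sin(2\varphi)\,p+\cos(2\varphi)\,e$, where $0\le\varphi<\pi/4$, $p$ is a unit vector in $\spn(f_1,\dots,f_{l-1})$, and $e$ is a unit vector orthogonal to that span. Appending $f_l$ changes each old basis vector by the linear isometry
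\begin{equation}\label{eq:step}
 u\longmapsto u+\ip up\big((\cos\varphi-1)p-\sin\varphi\;e\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $U$ be the matrix of the old basis. The new basis is the isometric polar factor of $[U,f_l]$. Taking this factor commutes with right multiplication by orthogonal matrices, so we may assume that $p$ is the last column of $U$. The other columns are then orthogonal to $p$ and $f_l$ and remain unchanged. The polar decomposition of the last two columns is
\[
 [p,\ f_l]=[\cos\varphi\,p-\sin\varphi\,e,\ \ \sin\varphi\,p+\cos\varphi\,e]
 \begin{bmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&\cos\varphi\end{bmatrix}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:relay}
Let $e_0,e_1,\dots$ be orthonormal. There are an integer $q$ and, for $l=1,\dots,q$, angles $\varphi_l\in[0,\pi/4)$ and unit vectors $p_l\in\spn(e_0,\dots,e_{l-1})$ with the following property. Put $f_l=\sin(2\varphi_l)p_l+\cos(2\varphi_l)e_l$ and $u_0=e_0$, and let $u_l$ be the image of $u_{l-1}$ under \eqref{eq:step} with $(p,e,\varphi)=(p_l,e_l,\varphi_l)$. Then
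\begin{equation}
 u_q\in\spn(f_1,\dots,f_q)\qquad\text{and}\qquad u_q\perp e_0.
\end{equation}
\end{lemma}
\begin{proof}
Take $p_1=e_0$ and $\varphi_1=\pi/8$. Then $f_1=(e_0+e_1)/\sqrt2$ and $u_1=\cos(\pi/8)e_0-\sin(\pi/8)e_1$. The vector $\xi_1=e_0-e_1$ is orthogonal to $f_1$, is not parallel to $u_1$, and has $\ip{\xi_1}{u_1}>0$. Choose a unit vector $p_2\in\spn(e_0,e_1)$ with $\ip{u_1}{p_2}\ip{\xi_1}{p_2}<0$. The vector
\[
 \xi=\xi_1-\tan(2\varphi_2)\ip{\xi_1}{p_2}e_2
\]
is orthogonal to $f_1$ and $f_2$, and
\[
 \ip\xi{u_2}=\ip{\xi_1}{u_1}+\ip{u_1}{p_2}\ip{\xi_1}{p_2}\big(\cos\varphi_2-1+\sin\varphi_2\tan(2\varphi_2)\big).
\]
This expression is positive at $\varphi_2=0$ and tends to $-\infty$ as $\varphi_2\to\pi/4$. Fix $\varphi_2$ so that it vanishes.

All further $p_l$ will be orthogonal to $\xi$. Then all further $f_l$ and $u_l$ are orthogonal to $\xi$ as well. The $q$ independent vectors $f_1,\dots,f_q$ will span the orthogonal complement of $\xi$ in $\spn(e_0,\dots,e_q)$, and this gives the first property.

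The projection of $e_0$ onto $\xi^\perp$ is nonzero and lies in $\spn(e_0,e_1,e_2)$. Let $w$ be a unit vector parallel to it with $\ip{u_2}w\ge0$. For the second property it suffices to reach $u_q\perp w$. A step with $p_l=u_{l-1}$ and $\varphi_l=\pi/8$ multiplies the inner product with $w$ by $\cos(\pi/8)$. Repeat it until the current vector $u$ has $x:=\ip uw\le1/8$. In the last step take $p=(u+w)/\|u+w\|_2$. Then $\ip up\ip pw=(1+x)/2$, and the new inner product with $w$ is
\[
 x-(1-\cos\varphi)(1+x)/2.
\]
Since $0\le2x/(1+x)\le1/4<1-\cos(\pi/4)$, it vanishes for some $\varphi\in[0,\pi/4)$.
\end{proof}

Fix the data of Lemma~\ref{lem:relay}. We build $F$ from consecutive \emph{blocks} of $q$ vectors. Each block $B$ adds to the current span a $q$-dimensional space $\mathcal E_B$ orthogonal to it, and has a unit \emph{output} vector $o_B\in\mathcal E_B$. There are two kinds of blocks.

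A \emph{source} consists of an orthonormal basis of $\mathcal E_B$, and its output is its first vector. Appending a source changes no old basis vector.

A \emph{relay} has an \emph{input} $v_B$, which is a unit linear combination of outputs of earlier blocks. It consists of the vectors $f_1,\dots,f_q$ of Lemma~\ref{lem:relay}, with $e_0$ replaced by $v_B$ and $e_1,\dots,e_q$ by an orthonormal basis of $\mathcal E_B$. Its output is $u_q$. By Lemma~\ref{lem:step}, appending a relay acts on the old span by the linear map that sends $v_B$ to $o_B$ and fixes the vectors orthogonal to $v_B$.

In both cases $o_B=F\zeta_B$ for a coefficient vector $\zeta_B$ supported on the indices of $B$. Since $o_B$ and the columns of $F$ are unit vectors, $\zeta_B$ has an entry of magnitude at least $1/q$.

\begin{lemma}\label{lem:network}
Suppose that the inputs of all relays are orthonormal. Then the spectrum of $S=F^*F$ lies in an absolute interval $[\lambda_-^*,\lambda_+^*]\subset(0,\infty)$. If $i$ belongs to a block $B$ and $j$ to a later block $B'$, then $S_{ij}=0$ when $B'$ is a source, and $|S_{ij}|\le|\ip{o_B}{v_{B'}}|$ when $B'$ is a relay.
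\end{lemma}
\begin{proof}
Write $F=F_0+F_1$, where each column of $F_0$ is the component of the corresponding column of $F$ in the space $\mathcal E_B$ of its own block. In the chosen bases of the spaces $\mathcal E_B$, the matrix $F_0$ is block diagonal, and each diagonal block is the identity or one fixed nonsingular triangular matrix. The columns of $F_1$ vanish for a source, and for a relay they are multiples of $v_B$ of length at most one. Orthonormality of the inputs gives $\|F_1\|_2\le\sqrt q$.

Since $F\zeta_B=o_B\in\mathcal E_B$, we have $F_1\zeta_B=0$ and $F_0\zeta_B=o_B$. The inputs are combinations of outputs, so the range of $F_0^{-1}F_1$ lies in the span of the $\zeta_B$, on which $F_1$ vanishes. Hence $(F_0^{-1}F_1)^2=0$ and
\[
 F^{-1}=(I-F_0^{-1}F_1)F_0^{-1}.
\]
Both $\|F\|_2$ and $\|F^{-1}\|_2$ are therefore bounded by absolute constants.

For the entries, note that $f_i\perp\mathcal E_{B'}$. This settles the case of a source, and gives $|S_{ij}|\le|\ip{f_i}{v_{B'}}|$ for a relay. The component of $f_i$ outside $\mathcal E_B$ is zero or parallel to $v_B$, hence orthogonal to $v_{B'}$. The projection of $v_{B'}$ onto $\mathcal E_B$ is $\ip{o_B}{v_{B'}}o_B$, and the bound follows.
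\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Take one source followed by $N-1$ relays, each having the output of the preceding block as its input. By Lemma~\ref{lem:network}, the Gram matrix is block tridiagonal with spectrum in $[\lambda_-^*,\lambda_+^*]$. The first basis vector starts as the output of the source and ends as the output of the last block $B$. For the comb, the first column of the recursive inverse factor is therefore $\zeta_B$.

Place this Gram matrix on $J=\{x_0,\dots,x_{qN-1}\}$, in the order of the staircase, and let $S$ be its direct sum with the identity on the other vertices. Then $S$ has the stated spectrum and range. Any two nodes are nested or disjoint, so the nodes in the definition of the staircase increase with $s$ and meet $J$ exactly in the sets $\{x_0,\dots,x_{s-1}\}$. Thus $\T$ induces the comb on $J$. A cut that does not divide $J\cap V$ has $E_V=0$ and $Z_V=Q_V$. Induction using \eqref{eq:ZV} shows that $Z$ is the direct sum of the factor for the comb and an identity matrix.
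\end{proof}

\begin{corollary}\label{cor:median}
\begin{enumerate}
\item[(i)] Let $(d_n,\T_n)$ satisfy \eqref{eq:growth} uniformly, and suppose that $\sup_nh_{\T_n}(\rho)=\infty$ for some $\rho$. There are matrices $S_n$ of uniformly bounded range with spectra in $[\lambda_-^*,\lambda_+^*]$ whose recursive inverse factors have entries of magnitude at least $1/q$ at unbounded distances.
\item[(ii)] For $n=2^r$ with $r\ge2q$, there are $n$ distinct points in $\mathbb Z^2$ with the following property. Let $\T$ be obtained by repeatedly sorting the points along a longest side of their bounding box and splitting them into two equally large sets. For some $S$ of range $2q$ with spectrum in $[\lambda_-^*,\lambda_+^*]$, the factor $Z$ has an entry of magnitude at least $1/q$ at distance at least $\log_2n-2q$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By \eqref{eq:growth}, a $\rho$-staircase with $qN$ vertices contains a vertex at distance at least $(qN/\gamma)^{1/\beta}-1$ from $x_0$. End the staircase with the group of $q$ vertices containing that vertex. All vertices of the group are within distance $q\rho$ of it. Apply Theorem~\ref{thm:sharp}(i) and let $N\to\infty$.

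(ii) Take the point $(-n,0)$ and, for $s=1,\dots,r$, the column of points $(s,0),\dots,(s,2^{s-1}-1)$. The first point and columns $1,\dots,s$ together form a set of $2^s$ points whose longest side is horizontal. Splitting this set in halves removes exactly column $s$. Hence $(1,0),\dots,(r,0)$ is a $1$-staircase. Apply Theorem~\ref{thm:sharp}(i) to its first $q\lfloor r/q\rfloor$ vertices.
\end{proof}

The tree in (ii) has depth $\log_2n$, so the order of the distance bound given by \eqref{eq:depth} is attained.

\subsection{Staircases of exponential length}
To prove Theorem~\ref{thm:sharp}(ii) we must move a column arbitrarily far even though the $\rho$-staircases have bounded length for each $\rho$. We use parallel lanes of relays. Each lane is interrupted from time to time, and before this happens the column is transferred gradually to other lanes.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
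Fix an integer $k\ge1$ and put $N_l=2^{3^l}$ for $l\ge1$. Let $\vartheta_l$ be the continuous function of period $4N_l$ that equals $0$ on $[0,N_l]$, equals $\pi/2$ on $[2N_l,3N_l]$, and is linear on the other two quarters of the period. For integers $t$ put
\[
 \Lambda_l(t)=\begin{cases}
 \{0\}&\text{if }t\bmod4N_l\in(0,N_l),\\
 \{1\}&\text{if }t\bmod4N_l\in(2N_l,3N_l),\\
 \{0,1\}&\text{otherwise,}
 \end{cases}
 \qquad\Lambda(t)=\prod_{l=1}^k\Lambda_l(t),
\]
and $\Lambda'(t)=\Lambda(t-1)\cap\Lambda(t)$. Define unit vectors and orthogonal matrices, indexed by $\sigma\in\{0,1\}^k$, by
\[
 z_t=\bigotimes_{l=1}^k\begin{bmatrix}\cos\vartheta_l(t)\\ \sin\vartheta_l(t)\end{bmatrix},
 \qquad
 U_t=\bigotimes_{l=1}^k\mathrm{Rot}\big(\vartheta_l(t)-\vartheta_l(t-1)\big),
\]
where $\mathrm{Rot}$ denotes a plane rotation. Then $z_t=U_tz_{t-1}$, and both $z_{t-1}$ and $z_t$ are supported in $\Lambda'(t)$. For each $l$, either factor $l$ of $U_t$ is the identity or $\Lambda_l(t-1)=\Lambda_l(t)=\{0,1\}$. The principal submatrix of $U_t$ on $\Lambda'(t)$ is therefore orthogonal.

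\emph{The problem.} Use one block $B(t,\sigma)$ for each $0\le t\le4N_k$ and $\sigma\in\Lambda(t)$. Order the blocks by increasing $t$, beginning with $B(0,0)$, and let $\T$ be the comb. Place the vertices of $B(t,\sigma)$ at
\[
 (qt+s,\ y(\sigma)),\qquad s=1,\dots,q,\qquad y(\sigma)=2\sum_{l=1}^k3^l\sigma_l .
\]
These are distinct points of $\mathbb Z^2$, so \eqref{eq:growth} holds with $\gamma=4$ and $\beta=2$. If $l$ is the largest index with $\sigma_l\ne\sigma_l'$, then
\begin{equation}\label{eq:height}
 3^l<|y(\sigma)-y(\sigma')|<3^{l+1}.
\end{equation}
If $t\ge1$ and $\sigma\in\Lambda'(t)$, let $B(t,\sigma)$ be a relay with input
\[
 v_{B(t,\sigma)}=\sum_{\sigma'\in\Lambda'(t)}U_t(\sigma,\sigma')\,o_{B(t-1,\sigma')}.
\]
All other blocks are sources. The inputs are orthonormal, so Lemma~\ref{lem:network} applies.

\emph{Decay of $S$.} Entries between different blocks vanish unless their values of $t$ are consecutive. Consider an entry between $B(t-1,\sigma')$ and $B(t,\sigma)$ with $\sigma\ne\sigma'$, and let $l$ be as in \eqref{eq:height}. Then
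\[
 |S_{ij}|\le|U_t(\sigma,\sigma')|\le\frac{\pi}{2N_l}\le2\cdot2^{-3^l},\qquad d(i,j)\le2q+3^{l+1}.
\]
All other nonzero entries have magnitude at most $1$ and distance at most $2q$. Hence $|S_{ij}|\le2^{1+2q/3}\,2^{-d(i,j)/3}$ for all $i,j$, independently of $k$.

\emph{The first column of $Z$.} We claim that once all blocks with first index at most $t$ have been appended, the first basis vector is $\sum_\sigma z_t(\sigma)o_{B(t,\sigma)}$. This is clear for $t=0$. If it holds for $t-1$, the vector equals $\sum_{\sigma\in\Lambda'(t)}z_t(\sigma)v_{B(t,\sigma)}$, because $U_t^*z_t=z_{t-1}$. Each relay $B(t,\sigma)$ replaces its input in this sum by its output and fixes the other terms. This proves the claim. Every $N_l$ with $l\le k$ divides $N_k$, so $z_{4N_k}=z_0$. The first column of $Z$ is thus $\zeta_{B(4N_k,0)}$. It has an entry of magnitude at least $1/q$ at distance at least $4qN_k$, which tends to infinity with $k$.

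\emph{The staircases.} Clearly $h_\T(\rho)=0$ for $\rho<1$. For $\rho\ge1$ let $l$ be the least positive integer with $3^l\ge\rho$, so that $3^l\le3\rho$. Suppose first that $l\le k$. By \eqref{eq:height}, the coordinates $\sigma_l,\dots,\sigma_k$ are constant along a $\rho$-staircase. In every period, a given value of $\sigma_l$ is missing from $\Lambda_l(t)$ for $N_l-1$ consecutive values of $t$. This leaves a horizontal gap of at least $N_l>\rho$, which the staircase cannot cross. The staircase therefore meets at most $3N_l+1$ values of $t$ and has at most $4qN_l2^l$ vertices. If $l>k$, this number exceeds the total number of vertices. In either case
\[
 h_\T(\rho)\le4q\,4^{3^l}\le(256q)^\rho .
\]

Finally, since \eqref{eq:subexp} fails, there are $\epsilon,\rho_0>0$ with $h(\rho)\ge e^{\epsilon\rho}$ for $\rho\ge\rho_0$. Multiply all coordinates by $\max(1,\rho_0,\epsilon^{-1}\ln(256q))$. Then $h_\T\le h$, and the problems remain admissible with parameters independent of $k$.
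\end{proof}

\section{Truncated localized inverse factorization}\label{sec:trunc}
Decay of the exact matrices does not by itself justify truncation, since errors made low in the tree enter all later merges. We now show that staircases control this propagation too.

Fix a radius $R\ge2$. Let $\widetilde S_V$ and $\widetilde E_V$ be $S_V$ and $E_V$ with the entries at distance greater than $R$ set to zero. At a nonleaf node put $\Omega_V=\{i\in V:\dcut_V(i)\le R\}$ and define the truncated product
\begin{equation}
 [X\odot Y]_{ij}=\begin{cases}[XY]_{ij}&\text{if $i,j\in\Omega_V$ and $d(i,j)\le R$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Truncated powers are $X^{\odot1}=X$ and $X^{\odot(l+1)}=X\odot X^{\odot l}$. Algorithm~\ref{alg:trunc} is the localized algorithm of~\cite{RAKR} with these products and a fixed number of iterations.

\begin{algorithm}[ht]
\caption{Truncated localized inverse factorization}\label{alg:trunc}
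\begin{algorithmic}[1]
\Procedure{trunc-inv-fact}{$V$}
\If{$V$ is a leaf}
\State \Return $\widetilde Z_V=S_V^{-1/2}$
\EndIf
\State $X=\text{\textsc{trunc-inv-fact}}(V^-)\oplus\text{\textsc{trunc-inv-fact}}(V^+)$
\State $\delta=-X^*\odot(\widetilde E_V\odot X)$
\For{$k=1,\dots,\lceil\log_2R\rceil$}
\State $M=X\odot\sum_{l=1}^mb_l\delta^{\odot l}$
\State $Y=\widetilde S_V\odot M$
\State $\delta=\delta-Y^*\odot X$
\State $X=X+M$
\State $\delta=\delta-X^*\odot Y$
\EndFor
\State \Return $\widetilde Z_V=X$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
Let $h(\rho)=O(\rho^\sigma)$ as $\rho\to\infty$ for some $\sigma<1$. There are constants $C,\omega,R_0>0$, depending only on the parameters, $h$, and $m$, such that the following holds. For every admissible problem with $h_\T\le h$ and every $R\ge R_0$, Algorithm~\ref{alg:trunc} in exact arithmetic returns a matrix $\widetilde Z$ with
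\begin{equation}
 \|\widetilde Z-Z\|_2\le e^{-\omega R},\qquad\|I-\widetilde Z^*S\widetilde Z\|_2\le Ce^{-\omega R}.
\end{equation}
Given the tree and the sparsity patterns, it uses $n$ square roots and at most $Cn\,h(2R)R^{2\beta}\ln R$ arithmetic operations.
\end{theorem}
\begin{proof}
Every computed matrix $\widetilde X$ has an exact counterpart $X$ in the recursion of Section~\ref{sec:rec}, and has no nonzero entries beyond distance $R$. By Theorem~\ref{thm:main}, all exact counterparts satisfy $\|X\|_{(0)}\le C_0$ for a constant $C_0\ge1$. We measure the error at a vertex by
\[
 \err_i(X)=\max\Big(\sum_j|\widetilde X_{ij}-X_{ij}|,\ \sum_j|\widetilde X_{ji}-X_{ji}|\Big).
\]

\emph{Sources of error.} There are constants $C_1,\omega_1>0$ such that $\tau=C_1e^{-\omega_1R}$ bounds each of the following quantities:
\begin{enumerate}
\item[(a)] $\|\widetilde S_V-S_V\|_{(0)}$ and $\|\widetilde E_V-E_V\|_{(0)}$;
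\item[(b)] $\|X\odot Y-XY\|_{(0)}$, for the exact operands $X,Y$ of any product in the algorithm;
\item[(c)] $\|Z_V-X_k\|_{(0)}$ for $k=\lceil\log_2R\rceil$;
\item[(d)] for each vertex $i$, the sum over all nonleaf $V\ni i$ with $i\notin\Omega_V$ of the absolute row and column sums of $Z_V-Q_V$ at $i$.
\end{enumerate}
Item (a) follows from \eqref{eq:decay} and \eqref{eq:sum}. For (b), every exact product satisfies \eqref{eq:maincut}, so a discarded entry is at most $Ce^{-\theta R/2}e^{-\theta d(i,j)/2}$ in magnitude. Item (c) follows from \eqref{eq:maincut} and $(m+1)^k\ge R$. In (d), the term of $V$ is $O(e^{-\theta\dcut_V(i)/2})$ by \eqref{eq:maincut} with $k=0$. The distance $\dcut_V(i)>R$ is attained at a vertex of the child that does not contain $i$, and these children are disjoint for different $V$. The sum is therefore at most a constant times $\sum_{x:\,d(i,x)>R}e^{-\theta d(i,x)/2}=O(e^{-\theta R/4})$.

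\emph{One merge.} Suppose that both operands of a product have error at most $\epsilon\in[\tau,1]$ at all vertices of $V$ within distance $R$ of $i$. We have
\[
 \widetilde X\widetilde Y-XY=(\widetilde X-X)Y+\widetilde X(\widetilde Y-Y)=X(\widetilde Y-Y)+(\widetilde X-X)\widetilde Y .
\]
Use the first form for row $i$ and the second for column $i$. Setting entries of this difference to zero does not increase its absolute row or column sums. With (b), the truncated product thus has error at most $C_2\epsilon$ at $i$, where $C_2=2C_0+2$. The same bound holds for sums, adjoints, and multiplications by $b_l$ or $-1$, and by (c) for the final replacement of $X_k$ by $Z_V$. A merge consists of $J=O(\ln R)$ such steps. By induction over the steps, if $\tau\le\epsilon\le C_2^{-J}$, then
\begin{equation}\label{eq:onemerge}
 \max_{i'\in V:\ d(i,i')\le JR}\err_{i'}(Q_V)\le\epsilon
 \quad\text{implies}\quad
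 \err_i(Z_V)\le C_2^J\epsilon .
\end{equation}

\emph{The complete recursion.} Call a pair $(i,V)$ \emph{active} if $V$ is not a leaf and $i\in\Omega_V$. Its \emph{rank} is the largest $s$ for which there are active pairs $(i_1,V_1),\dots,(i_s,V_s)=(i,V)$ with $V_1\subsetneq\dots\subsetneq V_s$ and $d(i_{t-1},i_t)\le JR$. Given such a chain, put $x_1=i_1$. For $t\ge2$, both children of $V_t$ contain a vertex within distance $R$ of $i_t$. Let $x_t$ be such a vertex in the child that does not contain $V_{t-1}$. Then $V_{t-1}$ contains $x_1,\dots,x_{t-1}$ but not $x_t$, so $x_1,\dots,x_s$ is a $(J+2)R$-staircase. All ranks are therefore at most $s_*=h((J+2)R)+1$.

Put $\Phi=2C_2^J$. Since $\sigma<1$, we have $s_*\ln\Phi=o(R)$. For $R\ge R_0$ and $\omega=\omega_1/2$ it follows that
\begin{equation}\label{eq:small}
 2\Phi^{s_*}\tau\le e^{-\omega R}\le1 .
\end{equation}
We show by induction on $s$ that an active pair $(i,V)$ of rank $s$ has $\err_i(Z_V)\le\Phi^s\tau$. Let $i'\in V$ with $d(i,i')\le JR$. Let $V'\subsetneq V$ be the largest node such that $(i',V')$ is active, or the leaf $\{i'\}$ if there is none. In the first case $(i',V')$ has rank at most $s-1$, and in the second there is no error at $V'$. Thus $\err_{i'}(Z_{V'})\le\Phi^{s-1}\tau$. At the nodes strictly between $V'$ and $V$, the algorithm leaves row and column $i'$ unchanged, and by (d) the exact row and column change by at most $\tau$ in total. Hence $\err_{i'}(Q_V)\le2\Phi^{s-1}\tau$. By \eqref{eq:small} we may apply \eqref{eq:onemerge}, which completes the induction.

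Applying the same argument to the largest active node of each vertex gives $\|\widetilde Z-Z\|_2\le\|\widetilde Z-Z\|_{(0)}\le2\Phi^{s_*}\tau\le e^{-\omega R}$. The bound on the factorization error follows from $Z^*SZ=I$, $\|S\|_2\le\lambda_+$, and $\|Z\|_2\le\lambda_-^{-1/2}$.

\emph{Cost.} With $X$ updated in place, each step at $V$ costs $O(|\Omega_V|R^{2\beta})$ operations by \eqref{eq:growth}. Suppose that $i\in\Omega_{V_t}$ for nodes $V_1\subsetneq\dots\subsetneq V_s$. Choose $x_t$ within distance $R$ of $i$ in the child of $V_t$ that does not contain $i$. Then $i,x_1,\dots,x_s$ is a $2R$-staircase, so $s\le h(2R)$. Thus $\sum_V|\Omega_V|\le nh(2R)$, and the operation count follows.
\end{proof}

For a central bisection, Theorems~\ref{thm:bisection} and~\ref{thm:cost} show that a small accuracy $\varepsilon$ is reached with
\begin{equation}
 O\big(n\,(\ln\varepsilon^{-1})^{2\beta}(\ln\ln\varepsilon^{-1})^2\big)
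\end{equation}
arithmetic operations. Neither the truncation radius nor the number of iterations per merge depends on $n$, and no separate assumption on the sizes of the cuts is needed.

\section{Concluding remarks}\label{sec:concl}
The decay of inverses of localized matrices is classical~\cite{DMS,Jaf}. Benzi, Boito, and Razouk~\cite{BBR} treat the inverse square root and the inverse Cholesky factor in the electronic structure setting, and Krishtal, Strohmer, and Wertz~\cite{KSW} treat LU, QR, Cholesky, and polar factors for a wide range of decay classes. Decay and truncation of triangular factors are studied further in~\cite{Ett,SSO}. These results do not cover the recursive inverse factor, which arises from an unbounded number of nested polar decompositions, and Section~\ref{sec:loss} shows that it can behave differently. The mechanism there is analogous to that of sequential quantum circuits, which need not preserve locality although every site meets only a bounded number of local gates~\cite{Chen}.

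Theorem~\ref{thm:main} supplies, at every level and with common constants, the decay of the starting guess that is assumed in~\cite[Theorem~9]{RAKR}. Its bounds for the intermediate matrices hold for all iteration numbers, at a rate that we have not optimized. The rate in part (iii) is asserted only for the factors $Z_V$. For a bounded number of iterations, submultiplicativity of the weighted norms carries it over to the iterates.

The sharpness of \eqref{eq:subexp} concerns the bounding function $h$ and the worst case over admissible problems. We do not classify each individual family of trees whose staircase lengths are finite but grow exponentially or faster. The condition number in our counterexamples is an absolute constant that we have not tried to reduce, and the examples do not say that typical overlap matrices lose localization. They do give a reason to cut near the middle of the bounding box when the median lies close to one of its faces.

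All results are for exact arithmetic, and the truncation in Section~\ref{sec:trunc} is based on distance. Rounding errors, truncation by magnitude, and the parameterless stopping criterion of~\cite{RAKR} are not analyzed here.

\end{document}
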